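# Exact blind zones of conditional quantile correlation screening for ultrahigh dimensional survival data

Claude

*Autonomous unpublished manuscript*

## Abstract

The censored conditional quantile correlation screening of Xia, Li and Fu assumes that active predictors have a large utility *after* the censored mass has been redistributed. We determine how large the uncensored utility of a predictor can be while its censored utility is zero, and call this value the blind zone.

Under independent censoring, we compute the population blind zone of every bounded transformation of the observed outcome. If the conditional variance of the quantile indicator may be arbitrarily small, the blind zone at level $\tau$ is either zero or at least $\min(\tau,1-\tau)$. For redistribution of mass it exceeds $\tau$ as soon as any censoring occurs before the quantile. For a fixed lower bound on that variance, we give a sharp inequality and find the transformation that preserves the largest fraction of the utility.

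We then let censoring depend on the covariates. We assume independent symmetric binary predictors, Lipschitz conditional laws, a fixed variance bound, and probability at least $g$ of follow-up beyond the quantile. Sure screening takes linear time at every fixed signal level above $2\min(\tau,1-\tau)\{(1-g)/(1+g)\}^2$. Below this level, a pure location effect can escape every marginal utility. It can also escape every polynomial time procedure, provided that learning sparse parities with noise is hard.

**Keywords:** Conditional quantile correlation; Redistribution of mass; Lower bound; Survival data analysis.

## 1 Introduction

Let a log failure time $Y$ be related to predictors $X_1,\dots,X_p$ and an index variable $T$, for instance through the varying coefficient model

$$Y=\beta_0(T)+\beta_1(T)X_1+\cdots+\beta_p(T)X_p+\varepsilon. \tag{1}$$

When $p$ far exceeds the sample size $n$, the analysis usually starts with sure independence screening [2]. Mean based screeners for (1) were developed in [3, 4]. To accommodate heavy tails and heteroscedasticity, Xia, Li and Fu [1] built on the quantile correlation of [5] and proposed the conditional quantile correlation (CQC) utility

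$$u_j=\mathbb E\big[\mathrm{corr}^2\{I(Y\le Q),X_j\mid T\}\big], \tag{2}$$

where $Q$ is the marginal $\tau$th quantile of $Y$.

With a censoring time $Z$, one observes only $O=(\widetilde Y,\Delta)$, where $\widetilde Y=Y\wedge Z$ and $\Delta=I(Y\le Z)$. Censored quantile screening was approached by inverse probability weighting in [6], and by the redistribution of mass of [7, 8] in [9]. Section 3 of [1] takes the second route. It replaces the indicator in (2) by a weighted indicator, giving a utility $u_{j,w}$. Its sure screening theorem assumes that $u_{j,w}$ is large for active predictors and that $Z$ is independent of the covariates. We ask whether a condition on $u_j$ can replace the first assumption, and whether the second can be removed.

Several earlier works are close to these questions. Synthetic responses go back to [10, 11], and unbiased ones and their variances were studied in [12, 13]. Those works concern estimation of a regression function. They do not determine the signals that a biased transformation erases.

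Dependent censoring is not identifiable [14] and leads to bounds [15]. Robins and Ritov [16] showed that conditional independence can be unusable in practice when the covariates are high dimensional and the nuisance functions are unrestricted. Bounded departures from random missingness were analysed in [17], and computational gaps for them in [18]. In the last two works the missingness depends on unobserved values. In our lower bound, censoring depends only on a few observed covariates, and exhaustive search succeeds.

This paper makes the following contributions. Firstly, under independent censoring, we find the exact population blind zone of every bounded synthetic response. For the weights of [1], conditioning on $T$ creates a discontinuity. If $\mathrm{Var}\{I(Y\le Q)\mid T\}$ may be small, arbitrarily light censoring can erase a utility larger than $\tau$. Secondly, for a fixed lower bound on this variance, we find the best constant $c$ for which some synthetic response always retains $cu_j$.

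Thirdly, under covariate-dependent censoring and conditions (A1)–(A4), which include a binary design, we locate the exact signal threshold for marginal screening. Under the sparse parity assumption it is also the threshold for all polynomial time procedures. This limits what the iterated or joint screening suggested at the end of [1] can achieve. Fourthly, in the same setting, we show that heteroscedasticity is enough to cause this difficulty. A covariate-dependent Cauchy scale hides signals of the threshold order at the median. In contrast, homoscedastic errors with bounded density and summable coefficients hide no fixed signal from forward screening. To our knowledge, these constants and this separation are new.

Section 2 treats independent censoring, and Section 3 treats covariate-dependent censoring. Section 4 studies multi-stage procedures. Section 5 gives two worked examples, and Section 6 concludes. Proofs of the theorems are in the Appendix.

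## 2 CQC Screening under Independent Censoring

### 2.1 Screening Methods

In this section $Z$ is independent of $(Y,\mathbf X,T)$, and the marginal laws of $Y$ and $Z$ are fixed. The distribution function $F$ of $Y$ is continuous and strictly increasing on $\mathbb R$. We assume $Z>-\infty$, $P(Z=Q)=0$ and $g=P(Z>Q)\in(0,1)$. Write $G(y)=P(Z>y)$ and $m(T)=P(Y\le Q\mid T)$.

A *synthetic response* is a bounded function $W$ of $O$, which may depend on the two marginal laws. Its utility is

$$u_{j,W}=\mathbb E\{\mathrm{corr}^2(W,X_j\mid T)\},$$

where a correlation with a constant is zero. The response $W_R$ of [1] equals $\{\tau-F(Z)\}/\{1-F(Z)\}$ for a subject censored before $Q$, and $I(Y\le Q)$ otherwise. Checking the cases gives, almost surely,

$$1-W_R=(1-\tau)\frac{I(Y>Z\wedge Q)}{1-F(Z\wedge Q)}. \tag{3}$$

For $0<a<\min(\tau,1-\tau)$, let $\mathcal P_a$ consist of the laws of $(Y,X_j,T)$ such that

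$$Y\sim F,\qquad 0<\mathrm{Var}(X_j\mid T)<\infty,\qquad a\le m(T)\le 1-a .$$

The last requirement is the lower bound on the indicator variance in condition (C5) of [1], with constant $K=a(1-a)$. Define the *blind zones*

$$B_a(W)=\sup\{u_j:\ u_{j,W}=0\ \text{under a law in }\mathcal P_a\},\qquad B(W)=\lim_{a\downarrow0}B_a(W).$$

A predictor with $u_{j,W}=0$ is discarded whenever the estimation error is below the screening threshold, however large the sample is.

### 2.2 Theoretical Properties

Let $\phi(y)=\mathbb E(W\mid Y=y)$. Constancy of $\phi$ is understood almost everywhere. Suppose $\phi$ equals a constant $\phi_0$ on one side of $Q$ and is nonconstant on the other. Let $c_1<c_2$ be the essential infimum and supremum of $\phi-\phi_0$ on the nonconstant side, and put

$$\vartheta=\frac{c_2-c_1}{|c_1|+|c_2|}\in(0,1].$$

**Theorem 2.1.** *(Exact Blind Zone) For every synthetic response $W$,*

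*(i) $B(W)=0$ if $\phi$ equals different constants on the two sides of $Q$;*

*(ii) $B(W)=\tau+(1-\tau)\vartheta^2$ if $\phi$ is constant above $Q$ only;*

*(iii) $B(W)=1-\tau+\tau\vartheta^2$ if $\phi$ is constant below $Q$ only;*

*(iv) $B(W)=1$ otherwise.*

For redistribution of mass, set

$$e=(1-\tau)\,\mathbb E\frac{I(Z<Q)}{1-F(Z)},\qquad \vartheta=\frac{e}{2g+e},\qquad h(m)=\frac{\vartheta^2}{1-m(1-\vartheta^2)},\qquad \lambda=\frac{\tau-a}{1-2a}.$$

Note that $(1-\tau)(1-g)\le e\le 1-g$.

**Theorem 2.2.** *(Redistribution of Mass)*

*(i) We have*
$$B_a(W_R)\le\lambda h(1-a)+(1-\lambda)h(a). \tag{4}$$
*For every $\tau$, $a$ and $\vartheta\in(0,1)$, equality holds for some censoring law.*

*(ii) For every censoring law as in Section 2.1, $B(W_R)=\tau+(1-\tau)\vartheta^2$. This value is approached by laws with the following properties: $X_j$ is bounded; $T$ has a smooth positive density on $[0,1]$; the conditional moments in the two utilities are smooth in $T$; the conditional variances are bounded away from zero; and the law of $Y$ given $(X_j,T)$ coincides with its marginal law near $Q$.*

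*(iii) Suppose $P(y<Z<Q)>0$ for all $y<Q$. For any finite set of quantile levels, there are laws under which the censored utility vanishes at all these levels, while $u_j$ at level $\tau$ is arbitrarily close to $\tau$.*

**Remark 1:** If $Y$ is independent of $T$, the same proof bounds the blind zone by $h(\tau)=O\{(1-g)^2\}$. The jump to $\tau$ therefore comes from combining a *conditional* correlation with a *marginal* quantile and *marginal* weights. It requires $a$ to be small relative to $\vartheta^2$.

**Remark 2:** The last part of (ii) shows that smoothness, tail and density conditions of the kind imposed in [1] do not remove the blind zone. Their constants depend on the example. These extremal laws need not have a linear regression function. Example 1 in Section 5 gives an erased predictor in an exact location-scale version of (1).

We next ask how much of the utility a synthetic response can be guaranteed to keep. Let $c_a(W)$ be the infimum of $u_{j,W}/u_j$ over laws in $\mathcal P_a$ with $u_j>0$.

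**Theorem 2.3.** *(Optimal Synthetic Response) With $K=a(1-a)$,*

$$\max_W c_a(W)=\frac{4gK}{4gK+1-g},$$

*and the maximum is attained by*

$$W^*=\frac{I(\widetilde Y>Q)}{g}-\frac{\Delta I(\widetilde Y\le Q)}{G(\widetilde Y-)}.$$

**Remark 3:** The response $W^*$ is an inverse probability weighted one, in the sense of [11]. The new assertion is its optimality and the value of the constant. The theorem concerns functions of $O$ alone. If the weights may also use $T$, multiply the two terms of $W^*$ by $m(T)$ and $1-m(T)$, respectively. The result has conditional mean $m(T)-I(Y\le Q)$ given $(Y,T)$, and variance at most $m(T)\{1-m(T)\}/g$ given $T$. It therefore retains at least $gu_j$.

## 3 CQC Screening under Covariate-Dependent Censoring

Under independent censoring, the blind zone can be removed by changing the weights. We now show that this fails when censoring depends on the covariates.

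Write $F(y|\mathbf x,t)$ for the conditional distribution function of $Y$, and $G(y|\mathbf x,t)$ for the conditional survival function of $Z$. We allow $Z=-\infty$, which represents loss to follow-up at entry. Fix $g\in(0,1)$ and $M<\infty$, and impose the following conditions.

(A1) $\mathbf X$ is uniform on $\{-1,1\}^p$ and independent of $T$, which is uniform on $[0,1]$.

(A2) $Y$ and $Z$ are independent given $(\mathbf X,T)$. Their conditional laws involve only $T$ and the predictors in an unknown set $\mathcal S$ with $|\mathcal S|\le k$.

(A3) $P(Y\le Q)=\tau$ and $G(Q|\mathbf x,t)\ge g$ for all $(\mathbf x,t)$.

(A4) For $y\le Q$, both $F(y|\mathbf x,t)$ and $G(y|\mathbf x,t)$ are $M$-Lipschitz in $\arctan y$ and in $t$. Also $m(t)\{1-m(t)\}\ge1/M$.

Our procedures use a single statistic. For an integer $L$, let $y_l=\tan(-\pi/2+\pi l/L)$ for $0\le l<L$, with $y_0=-\infty$. Let $\Phi(O)$ be the vector of the $2L$ indicators $I(\widetilde Y\le y_l,\Delta=1)$ and $I(\widetilde Y>y_l)$, so that $\|\Phi\|^2\le L$. Let $\overline T$ indicate which of $L$ equal intervals contains $T$. For a set $V$ of indices and $j\notin V$, define

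$$v_j(V)=\mathbb E\big\|\mathbb E\{X_j\Phi(O)\mid \mathbf X_V,\overline T\}\big\|^2 .$$

Split the sample into blocks of size $2^{|V|}L+1$. Each block contains two subjects with the same value of $(\mathbf X_V,\overline T)$. Take the lexicographically first such pair $(i,i')$, and let $\widehat v_j(V)$ be the average of $X_{ij}X_{i'j}\Phi(O_i)'\Phi(O_{i'})$ over the blocks. Finally, put

$$\theta=\frac{1-g}{1+g},\qquad u^*=2\min(\tau,1-\tau)\,\theta^2 .$$

**Theorem 3.1.** *(Sure Screening above the Threshold) Assume (A1)–(A4), with any $k\le p$, and fix $u>u^*$. There are $L,\nu,c>0$, depending only on $(u,\tau,g,M)$, such that $\widehat{\mathcal N}=\{j:\widehat v_j(\emptyset)\ge2\nu\}$ is computed in $O(np)$ operations and, for $n>L$,*

$$P\Big(\{j:u_j\ge u\}\subset\widehat{\mathcal N},\ |\widehat{\mathcal N}|\le L/\nu\Big)\ge1-2pe^{-cn}.$$

For the converse, recall the *sparse parity problem* with parameters $(p_0,\ell,\varrho)$. One receives independent uniform vectors $\mathbf x\in\{-1,1\}^{p_0}$ with labels. Either the labels are independent fair signs, or each is $\prod_{i\in A}x_i$, flipped independently with probability $\varrho$. Here $A$ is one uniformly chosen set of size $\ell$. The advantage of a test is the difference between its acceptance probabilities in the two cases.

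The *sparse parity assumption* states that every test running in time polynomial in $p_0$ has advantage $o(1)$ whenever $\varrho\in(0,1/2)$ is fixed, $\ell\to\infty$ and $\ell\le\log p_0$. This is an unproved conjecture. Known algorithms take time $p_0^{\Omega(\ell)}$; see [19]. We count an arithmetic operation, or a draw from one of the explicit outcome laws constructed below, as one step.

**Theorem 3.2.** *(Lower Bound) Fix $u<u^*$. There are an integer $r$ and constants $M$ and $\varrho\in(0,1/2)$, depending only on $(u,\tau,g)$, with the following property. Let $2\le\ell\le p_0=\lfloor p/(r+1)\rfloor$. There is a finite family of laws satisfying (A1)–(A4) with $k=r\ell+1$, each having an index $J$ such that*

$$Y=\beta_0(T)+X_J/2+\varepsilon,\qquad \mathbb E(\varepsilon\mid\mathbf X,T)=0,\qquad \varepsilon\text{ is independent of }(X_J,T),\qquad u_J>u .$$

*Moreover:*

*(i) Under each law, $(O,T)$ is independent of $\mathbf X_V$ whenever $|V|<\ell$.*

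*(ii) Suppose a procedure uses $n$ observations, returns at most $d_n$ indices, and retains $J$ with average probability $P_{\rm ret}$ over the family. Then one run of it and $O(np)$ further steps solve the sparse parity problem $(p_0,\ell,\varrho)$ with advantage at least $(P_{\rm ret}-d_n/p_0)/r$.*

**Remark 4:** Part (i) is unconditional. It shows that the law of $(O,T,X_J)$ is that of a pure noise predictor, so $u^*$ is the exact threshold for marginal screening. Now take $n\le p$, $d_n=o(p)$ and $\ell\to\infty$ slowly. Under the sparse parity assumption, part (ii) gives $P_{\rm ret}\to0$ for every polynomial time procedure.

In Theorem 3.2 the nuisance covariates change the shape of the error law. The next result shows that changing its scale is enough. Cauchy errors with a covariate-dependent scale are also used in Case (1d) of [1].

**Theorem 3.3.** *(Masking by Scale) Let $\tau=1/2$ and let $\Lambda\in(0,\infty)$ be the end of the study. There is $c_\Lambda\in(0,1]$ such that, for every $g\in(0,1)$ and every Lipschitz $\beta$ with $\|\beta\|_\infty\le c_\Lambda(1-g)$, conclusions (i) and (ii) of Theorem 3.2 hold with $r=2$ and suitable $M,\varrho$ for a family of models*

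$$Y=\beta(T)X_J+\sigma(\mathbf X)\,\xi$$

*satisfying (A1)–(A4). Here $\xi$ is standard Cauchy and independent of $(\mathbf X,T)$, and $\sigma(\mathbf X)\in\{1,2,3,4\}$ does not involve $X_J$. The censoring time is finite, has a density before $\Lambda$, and satisfies $P(Z=\Lambda\mid\mathbf X,T)\ge g$.*

**Remark 5:** For constant $\beta=c_\Lambda(1-g)$ we have $u_J\ge\{(2/\pi)\arctan(\beta/4)\}^2$, which is of the same order as $u^*$. Thus a predictor that shifts every conditional quantile by the same amount can be hidden.

## 4 Multi-Stage Approaches

We consider two procedures that condition on other predictors. *Exhaustive screening* retains $j$ if $\widehat v_j(V)\ge2\nu$ for some $V\not\ni j$ with $|V|<k$. *Forward screening* starts from $V=\emptyset$ and repeatedly adds an index with $\widehat v_j(V)\ge2\nu$. It stops when there is none, or when $|V|>L/\nu$.

**Theorem 4.1.** *(Sure Screening below the Threshold) Assume (A1)–(A4) and fix any $u>0$. There are $L,\nu>0$, depending only on $(u,g,M)$, such that the following hold with probability tending to one.*

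*(i) If $k2^k\log p=o(n)$, exhaustive screening returns a subset of $\mathcal S$ containing $\{j:u_j\ge u\}$.*

*(ii) Suppose also that (1) holds with $\sum_{j\ge1}\|\beta_j\|_\infty\le M$, and that, given $T$, the error is independent of $\mathbf X$ with density at most $M$. If $\log p=o(n)$, forward screening takes $O(np)$ operations and returns at most $L/\nu$ indices, including $\{j:u_j\ge u\}$. This holds for any $k\le p$.*

**Remark 6:** Take $\log p=n^{\alpha}$ with $0<\alpha<1$ and $\ell=\lfloor\log\log n\rfloor$. Part (i) then applies to the families of Section 3, so their difficulty is computational. Part (ii) shows that Theorem 3.3 has no homoscedastic counterpart for fixed signals.

## 5 Examples

**Example 1.** Let $\tau=1/2$ and
$$Y=\beta X_1+(1+\gamma X_1)\xi,\qquad 0<\gamma<1,$$
where $X_1$ is a fair sign and $\xi$ has a positive symmetric density. Let $Z$ be continuous with $0<P(Z<0)<1$, and let $X_1,\xi,Z,T$ be independent. We show that some slope $\beta>0$ gives $u_{1,w}=0$.

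Here $Q=-\beta\gamma$, and
$$c(y)=\mathrm{Cov}\{X_1,I(Y>y)\}=\frac12\Big\{F_\xi\Big(\frac{y+\beta}{1-\gamma}\Big)-F_\xi\Big(\frac{y-\beta}{1+\gamma}\Big)\Big\}$$
has the sign of $\beta+\gamma y$. By (3), $u_{1,w}=0$ exactly when the continuous function
$$C(\beta)=\mathbb E\frac{c(Z\wedge Q)}{1-F(Z\wedge Q)}$$
vanishes. We have $C(0)<0$. For $\beta>0$, we have $c(Q)=F_\xi(\beta)-1/2$ and $c(y)\ge-F_\xi(-\beta/\gamma)/2$ for all $y$. Hence
$$C(\beta)\ge P(Z>0)\{2F_\xi(\beta)-1\}-F_\xi(-\beta/\gamma),$$
which is positive for large $\beta$. At a root of $C$, the censored utility is zero although $u_1=\{2F_\xi(\beta)-1\}^2>0$.

**Example 2.** Let $\tau=1/2$. Let $Z=F^{-1}(3/16)$ with probability $0.52$, and $Z=\infty$ otherwise. About 42% of subjects are censored, compared with 46% in the lung cancer data of [1]. Then $\vartheta=1/4$, and this is the equality case of (4) constructed in the Appendix. With $0.1\le m(T)\le0.9$, the blind zone is $(2/5+2/29)/2\approx0.23$. A root mean square conditional correlation of about $0.48$ can therefore be erased.

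## 6 Concluding Remarks

The signal condition in the censored theory of [1] cannot be replaced by its uncensored version, even under independent censoring. This limitation comes from the weights, and Theorem 2.3 gives the best repair among functions of the observed outcome. Under covariate-dependent censoring and (A1)–(A4), the threshold $u^*$ remains for every marginal utility. Under the sparse parity assumption it remains for every polynomial time procedure.

The results of Section 2 concern population utilities. Those of Sections 3 and 4 concern fixed signal levels and a binary design, and their sample size constants have not been optimized. We have not determined the threshold for other designs. For the Cauchy scale model we have established its order but not its constant.

## Appendix

### A.1 Proof of Theorem 2.1

Write $I_Q=I(Y\le Q)$. Independent censoring gives $\mathrm{Cov}(W,X_j\mid T)=\mathrm{Cov}\{\phi(Y),X_j\mid T\}$. If this vanishes, the Cauchy–Schwarz inequality yields

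$$\mathrm{corr}^2(I_Q,X_j\mid T)\le1-\mathrm{corr}^2\{I_Q,\phi(Y)\mid T\}. \tag{5}$$

Equality holds when $X_j$ is the residual from the least squares regression of $I_Q$ on $1$ and $\phi(Y)$ given $T$, provided this residual is nonzero. We call it the *residual predictor*. Inequality (5) proves (i). If $\phi$ is constant everywhere, $X_j=I_Q$ gives $B(W)=1$.

*Upper bound in (ii).* Let $\psi=\phi(Y)-\phi_0$ have mean $\mu$ and variance $s^2$ given $T$ and $Y\le Q$. If $\vartheta=1$ there is nothing to prove. Otherwise $c_1c_2>0$. Since $\mathrm{Var}\{\phi(Y)\mid T\}=ms^2+m(1-m)\mu^2$, the right side of (5) equals

$$\frac{s^2}{s^2+(1-m)\mu^2}=\frac{\chi}{1-m(1-\chi)},\qquad \chi=\frac{s^2}{s^2+\mu^2}. \tag{6}$$

Now $\chi=\min_b\mathbb E\{(1-b\psi)^2\mid T,Y\le Q\}$. Taking $b=2/(c_1+c_2)$ gives $\chi\le\vartheta^2$, which is the Kantorovich inequality [20]. Thus $u_j\le\mathbb Eh\{m(T)\}$, where $h$ is formed with the present $\vartheta$. The function $h$ is convex and $\mathbb Em(T)=\tau$, so

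$$B_a(W)\le\lambda h(1-a)+(1-\lambda)h(a). \tag{7}$$

As $a\downarrow0$, the right side tends to $\tau+(1-\tau)\vartheta^2$.

*Lower bound in (ii).* If $c_1c_2\neq0$, the law on $\{c_1,c_2\}$ with weights proportional to $|c_2|,|c_1|$ has $\chi=\vartheta^2$. If $c_1c_2=0$, putting almost all weight at zero makes $\chi$ approach $1=\vartheta^2$. Hence there is a bounded positive density $q$, relative to the law of $Y$ given $Y\le Q$, whose value of $\chi$ is arbitrarily close to $\vartheta^2$.

Let $T$ define two strata.

- Stratum 1 has probability $\lambda$ and $m=1-a$. Below $Q$, its relative density is $q_1=\{\tau-(1-\lambda)aq\}/\{\lambda(1-a)\}$.
- Stratum 2 has probability $1-\lambda$ and $m=a$. Below $Q$, its relative density is $q$.

Above $Q$, both strata use the law of $Y$ given $Y>Q$. Since $q_1\to1$ uniformly as $a\downarrow0$, this defines a joint law for small $a$, and $Y\sim F$.

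Take the residual predictor. In stratum 1, the variance of $\phi(Y)$ stays bounded away from zero, while $\mathrm{Cov}^2\{I_Q,\phi(Y)\}/\mathrm{Var}(I_Q)=O(a)$. So the right side of (5) tends to one. In stratum 2 it tends to $\chi$, by (6). Since $\lambda\to\tau$, this proves (ii).

Part (iii) follows by exchanging the two sides of $Q$. If $\phi$ is nonconstant on both sides, take $q=1$. The argument for stratum 1 then applies to both strata, which completes (iv). ∎

### A.2 Proof of Theorem 2.2

By (3), $\phi$ is constant above $Q$. For $y<Q$,

$$\phi(y)-\phi_0=(1-\tau)\,\mathbb E\frac{I(Z\wedge Q\ge y)}{1-F(Z\wedge Q)},$$

which decreases from $g+e$ to $g$. So (7) and Theorem 2.1(ii) give (4) and the value of $B(W_R)$.

*Equality in (4).* Given $\vartheta$, let $Z$ equal $F^{-1}\{\tau(1-\vartheta)/2\}$ with probability $1-g$, and $\infty$ otherwise. As $g$ ranges over $(0,1)$, so does $e/(2g+e)$. Choose $g$ to make it equal $\vartheta$. Given $Y\le Q$, the variable $\psi$ equals $g+e$ with probability $(1-\vartheta)/2=g/(2g+e)$, and equals $g$ otherwise. This is the extremal two-point law. The two strata with $q=q_1=1$ therefore attain (4).

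*Regularity in (ii).* Start from a near-extremal pair of strata. Let $T$ be uniform on $[0,1]$. Given $T=t$, mix the two stratum laws with a smooth weight that has integral $\lambda$ and equals $0$ or $1$ outside a set of small measure.

Condition this joint law on $|F(Y)-\tau|>\zeta$, and define the residual predictor under the conditioned law. Then restore the deleted mass $2\zeta$. To do so, draw $(X_j,T)$ from its conditioned law, and independently draw $Y$ from $F$ restricted to the deleted window.

The marginal law of $Y$ is again $F$. In both components, $X_j$ and $X_j\phi(Y)$ have mean zero given $T$, so $u_{j,W}=0$. Within the window, the law of $Y$ given $(X_j,T)$ is its marginal law. For small $\zeta$, the conditional moments are rational functions of the smooth weight with nonvanishing denominators. The variances are positive, because $0<m(t)<1$ and $\phi$ is nonconstant below $Q$ for every $t$. Compactness gives the uniform bounds. Finally, $u_j$ tends to its original value as $\zeta$ and the measure of the transition set tend to zero.

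*Part (iii).* For a level $s$ with quantile $Q_s$, put

$$\phi_s(y)=\mathbb E\frac{I(y>Z\wedge Q_s)}{1-F(Z\wedge Q_s)} .$$

By (3), it suffices to make $X_j$ conditionally uncorrelated with every $\phi_s(Y)$. Choose $y_*<Q$ above all the $Q_s$ with $s<\tau$. The function $\phi_\tau$ is nonconstant on $(y_*,Q)$. Hence there is a bounded function $f$ supported there with

$$\mathbb E\{f(Y)\mid Y\le Q\}=1,\qquad \mathbb E\{f(Y)\phi_\tau(Y)\mid Y\le Q\}=\mathbb E\{\phi_\tau(Y)\mid Y>Q\}.$$

Use the two strata with $q=1$. In stratum 2 let $X_j$ be independent noise. In stratum 1 let $X_j=I(Y>Q)-af(Y)/(1-a)$, which has mean zero and is orthogonal to $\phi_\tau(Y)$.

For $s<\tau$, the function $\phi_s$ is constant where this $X_j$ is nonzero. For $s>\tau$, it agrees with $\phi_\tau$ below $Q$. It also has the same average above $Q$, because $\mathbb E\phi_s(Y)=1$ for all $s$. Since $X_j$ is constant above $Q$, all the covariances vanish. As $a\downarrow0$, the squared correlation of $X_j$ with $I_Q$ in stratum 1 tends to one, so $u_j\to\tau$. ∎

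### A.3 Proof of Theorem 2.3

We have $\mathbb E(W^*\mid Y)=1-2I_Q$ and $\mathbb E(W^{*2}\mid Y)\le1/g$. Thus $\mathrm{Var}(W^*\mid T)\le4m(1-m)+(1-g)/g$, and

$$\mathrm{corr}^2(W^*,X_j\mid T)=\frac{4m(1-m)}{\mathrm{Var}(W^*\mid T)}\,\mathrm{corr}^2(I_Q,X_j\mid T)\ge\frac{4gK}{4gK+1-g}\,\mathrm{corr}^2(I_Q,X_j\mid T).$$

Conversely, suppose $c_a(W)>0$. With $T$ independent of $Y$, the residual predictor must vanish, since otherwise $u_j>0=u_{j,W}$. After an affine change of $W$, we may therefore assume $\phi(Y)=I_Q$.

Write $W=w(\widetilde Y,\Delta)$ and $b=\mathbb E\{w(Z,0)\mid Z<Q\}$. Given $Y=y$, split according to the event $\{Z<y\wedge Q\}$, on which $W=w(Z,0)$. The between-group variance gives, for almost every $y$,

$$\mathrm{Var}(W\mid Y=y)\ge\begin{cases}\dfrac{1-g}{g}\,b^2,& y>Q,\\[2mm] \dfrac{1-g}{g}(1-b)^2-o(1),& y\uparrow Q.\end{cases}$$

Form a stratum with $m\in\{a,1-a\}$ whose mass below $Q$ lies in a short interval ending at $Q$. Give it a bounded density relative to $F$ and a sufficiently small probability. Then a complementary stratum restores the marginal $F$ and has its value of $m$ in $[a,1-a]$.

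Let $X_j=I_Q$ on the small stratum and independent noise elsewhere. As the interval shrinks,

$$\frac{u_j}{u_{j,W}}\ge1+\frac{1-g}{g}\Big\{\frac{(1-b)^2}{1-m}+\frac{b^2}{m}\Big\}-o(1).$$

The average of the expression in braces over the two choices of $m$ is $\{b^2+(1-b)^2\}/(2K)\ge1/(4K)$. One of the choices proves the bound. ∎

### A.4 Proof of Theorem 3.1

We first record two facts for general $V$.

The values of $(\mathbf X_V,\overline T)$ are equiprobable, and the pair selected in a block depends only on their pattern of ties. Its common value is therefore uniform. Given that value, the two subjects are independent draws from the corresponding conditional law. So $\widehat v_j(V)$ averages independent variables in $[-L,L]$ with mean $v_j(V)$. Hoeffding's inequality gives

$$P\{|\widehat v_j(V)-v_j(V)|>\nu\}\le2\exp\Big(-\frac{\nu^2}{2L^2}\Big\lfloor\frac{n}{2^{|V|}L+1}\Big\rfloor\Big). \tag{8}$$

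Next, let $H_1(y|\mathbf x,t)=P(\widetilde Y\le y,\Delta=1\mid\mathbf x,t)$ and $H_2(y|\mathbf x,t)=P(\widetilde Y>y\mid\mathbf x,t)$. Then $H_1=\int_{-\infty}^yG\,dF$ and $H_2=(1-F)G$. By (A4) and integration by parts, both are $2M$-Lipschitz in $\arctan y$ and in $t$ for $y\le Q$. Define

$$D_j(V)=\max_{i=1,2}\ \sup_{y\le Q}\big|\mathbb E\{X_jH_i(y|\mathbf X,T)\mid\mathbf X_V,T\}\big| .$$

Rounding $y$ down to the grid and averaging $T$ over its interval changes each conditional expectation by at most $2M(\pi+1)/L$. Hence

$$\|D_j(V)\|_2\le v_j(V)^{1/2}+9M/L. \tag{9}$$

Let $\delta_j(T)=\mathbb E\{X_jF(Q|\mathbf X,T)\mid T\}$, so that $u_j=\mathbb E[\delta_j^2/\{m(1-m)\}]$. At $y=Q$, condition (A3) gives

$$\Big|H_1-\frac{1+g}2F\Big|\le\frac{1-g}2F,\qquad \Big|H_2-\frac{1+g}2(1-F)\Big|\le\frac{1-g}2(1-F).$$

Multiplying by $X_j$ and conditioning on $T$ yields $|\delta_j|\le\theta\min(m,1-m)+2D_j(\emptyset)$. Also

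$$\mathbb E\frac{\min(m,1-m)^2}{m(1-m)}\le2\,\mathbb E\min(m,1-m)\le2\min(\tau,1-\tau).$$

By Minkowski's inequality,

$$\sqrt{u_j}\le\sqrt{u^*}+2\sqrt M\,\|D_j(\emptyset)\|_2 .$$

By (9), we can choose $L$ and $\nu$ so that $u_j\ge u$ implies $v_j(\emptyset)\ge3\nu$. Bessel's inequality given $\overline T$ shows that $\sum_jv_j(\emptyset)\le L$. Both conclusions hold when all estimation errors are at most $\nu$, and (8) bounds the probability of the complement. ∎

### A.5 Proof of Theorem 3.2

The idea of hiding a confounder among many covariates is due to [16]. We use sparse parities to do this.

**Step 1: reduction.** Suppose that for each $x\in\{-1,1\}$, $\omega\in\{-1,1\}^r$ and $t$ we have independent laws for $Y$ and $Z$. Suppose the resulting laws $P_{x,\omega,t}$ of $O$ satisfy

$$2^{-r}\sum_\omega P_{x,\omega,t}=P_t\quad\text{for both }x,\qquad P_{x,\omega,t}\ge c_0P_t, \tag{10}$$

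for a constant $c_0>0$.

Take $r+1$ disjoint groups of $p_0$ predictors. Choose $J$ in group $0$, and a set $A_i$ of size $\ell$ in group $i$ for $1\le i\le r$. Use the laws above with $x=X_J$ and $\omega_i=\prod_{j\in A_i}X_j$. The family consists of all such choices.

If $|V|<\ell$, then $\omega$ is uniform given $(\mathbf X_V,X_J,T)$. The first part of (10) now proves (i).

For (ii), put $\omega_C=\prod_{i\in C}\omega_i$ for $C\subset\{1,\dots,r\}$, and define signed measures

$$\widehat P_{x,C,t}=2^{-r}\sum_\omega\omega_CP_{x,\omega,t},\qquad \widetilde P_{x,\omega,t}=\sum_C(1-2\varrho)^{-|C|}\omega_C\widehat P_{x,C,t}.$$

Since $|\widehat P_{x,C,t}|\le P_t$,

$$\widetilde P_{x,\omega,t}\ge\big[c_0-2^r\{(1-2\varrho)^{-r}-1\}\big]P_t .$$

For a small fixed $\varrho$, the measure $\widetilde P_{x,\omega,t}$ is therefore nonnegative, and it has total mass one. Averaging it over independent flips of the signs $\omega_i$ at rate $\varrho$ returns $P_{x,\omega,t}$.

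Given labelled examples for groups $1,\dots,r$, choose $J$ uniformly and generate $T$ and the remaining predictors. Draw $O$ from $\widetilde P_{X_J,\omega,T}$, with the labels in place of $\omega$. Run the procedure and accept if it retains $J$.

If all groups carry noisy parities, the acceptance probability is $P_{\rm ret}$. If all carry fair labels, the data are independent of $J$, so it is at most $d_n/p_0$. Now place the given instance in a uniformly chosen group. Generate noisy parities for the earlier groups and fair labels for the later ones. The differences in acceptance probability telescope, which proves (ii).

**Step 2: construction of (10).** We use two-sided geometric noise, familiar from differential privacy [21]. Choose a dyadic rational $\theta_1\in(0,\theta)$ close to $\theta$, and put $g_1=(1-\theta_1)/(1+\theta_1)>g$. Let $P(N=i)=\theta_1g_1^{|i|}$ for $i\in\mathbb Z$.

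Let $S$ equal $\mathrm{sign}(N)\in\{-1,0,1\}$ with probability $1-\kappa$, and an independent copy of it otherwise. The probabilities of $S$ are dyadic, so $S$ can be realized as a function of a uniform $\omega\in\{-1,1\}^r$. Given $\omega$, draw $N$ from its conditional law given $S$. Set

$$Y=\beta_0(t)+x/2+\varepsilon,\qquad \varepsilon=N+s_0\xi_0,$$

where $\xi_0$ is an independent standard normal variable and $s_0>0$.

Let $\psi_x(s)=g_1$ if $xs\ge0$, and $\psi_x(s)=1$ otherwise. Fix $c\in(g/g_1,1)$ and define

$$R_x(s)=c\,\frac{\psi_x(s)-\kappa\,\mathbb E\psi_x(S)}{1-\kappa}.$$

For small $\kappa>0$, all these values lie in $(g,1)$. Independently of $Y$ given $(x,\omega,t)$, let $Z=1$ with probability $R_x(S)$, and $Z=-\infty$ otherwise.

Then $\mathbb E\{R_x(S)\mid N\}=c\,\psi_x(\mathrm{sign}\,N)$. For both values of $x$ and every $y\in\mathbb Z+1/2$, it follows that

$$P(Z=1,\ N+x/2=y)=c\,\theta_1g_1^{|y|+1/2}.$$

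This proves the first part of (10). The second follows from $P(N=i\mid S)\ge\kappa P(N=i)$ and $g<R_x(s)<1$.

**Step 3: the utility.** Suppose $\tau\le1/2$, and take $\beta_0(t)=b_0(t-2\tau+\zeta)_+$ for a small $\zeta>0$. As $b_0$ increases from $0$ to $\infty$, $P(Y\le0)$ moves continuously from $1/2$ to $\tau-\zeta/2$. Choose $b_0$ so that $Q=0$.

Where $\beta_0(t)=0$, we have $m(t)=1/2$, and the absolute conditional correlation is $P(|\varepsilon|<1/2)$. This tends to $\theta_1$ as $s_0\to0$. Hence

$$u_J\ge(2\tau-\zeta)P(|\varepsilon|<1/2)^2>u$$

for suitable $\theta_1,\zeta,s_0$. For $\tau>1/2$, use $1-\tau$ in place of $\tau$ in $\beta_0$, and take $b_0\le0$.

Condition (A3) holds by construction. Condition (A4) holds because $\beta_0$ is Lipschitz and the conditional error densities are positive, bounded and exponentially decaying.

Finally, replace $\varepsilon$ by $\varepsilon+d_SI(\varepsilon>2+\|\beta_0\|_\infty)$, with constants $d_S\ge0$ chosen to equalize the conditional means given $S$. This changes $Y$ only on $\{Y>1\}$ and keeps it there. It affects neither $O$, nor $u_J$, nor (A4). Absorbing the common mean into $\beta_0$ gives $\mathbb E(\varepsilon\mid\mathbf X,T)=0$. ∎

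### A.6 Proof of Theorem 3.3

It suffices to construct (10). Identify $\omega\in\{-1,1\}^2$ with a scale $i\in\{1,2,3,4\}$, and put $b=\beta(t)x$. Use the time variable $z=\arctan y+\pi/2\in[0,z_\Lambda]$, where $z_\Lambda<\pi$. On this scale, the density and survival function of $b+i\xi$ are

$$f_i(z,b)=\frac{i}{\pi\{i^2\sin^2z+(\cos z+b\sin z)^2\}},\qquad S_i(z,b)=1-\int_0^zf_i(z',b)\,dz' .$$

Both are smooth and positive. Let $\mathbf A(z,b)$ be the $2\times4$ matrix with rows $(f_i)$ and $(S_i)$.

We claim that $\mathbf A(z,0)$ has rank two, that is, the four hazards are not all equal. At $z=0$ they are $i/\pi$, and at $y=0$ they are $2/(\pi i)$. At any other $y$, equality would make the four numbers $y/i$ roots of

$$s\mapsto\frac{s}{1+s^2}-c\Big(\frac\pi2-\arctan s\Big)$$

for some $c$. The derivative is $\{1+c+(c-1)s^2\}/(1+s^2)^2$, which has at most one zero on each open half-line. This contradicts Rolle's theorem and proves the claim.

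By compactness, the rank remains two for small $|b|$. Define

$$\boldsymbol\gamma(z,b)=\mathbf A'(\mathbf A\mathbf A')^{-1}\{\mathbf A(z,0)-\mathbf A(z,b)\}\mathbf 1,\qquad \mathbf A=\mathbf A(z,b).$$

This function is smooth and vanishes when $b=0$ or $z=0$. Hence $|\gamma_i|+|\partial_z\gamma_i|\le C_\Lambda|b|$.

Put $\eta=(1-g)/(2\pi)$ and $G_i(z,b)=e^{-\eta z}\{1+\gamma_i(z,b)\}$. If $|b|\le c_\Lambda(1-g)$ with $c_\Lambda$ small enough, then

$$G_i(0,b)=1,\qquad -2\eta\le\partial_z\log G_i\le-\eta/2,\qquad G_i\ge e^{-(1-g)}\ge g .$$

Use $G_i$ as the censoring survival function before $\Lambda$, and put the remaining mass at $\Lambda$. By the definition of $\boldsymbol\gamma$,

$$\sum_if_i(z,b)G_i(z,b)=e^{-\eta z}\sum_if_i(z,0),\qquad \sum_iS_i(z,b)G_i(z,b)=e^{-\eta z}\sum_iS_i(z,0).$$

Thus the averaged density of observed failures and the averaged survival function of $\widetilde Y$ do not depend on $b$. They determine the law of $O$, which gives the first part of (10).

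The densities $f_iG_i$ and $-S_i\partial_zG_i$, and the atom at $\Lambda$, all lie between positive constants. This gives the second part. Symmetry gives $Q=0$ and $m=1/2$, and smoothness gives (A4). Step 1 of A.5 completes the proof. ∎

### A.7 Proof of Theorem 4.1

**Part (i).** If $j\notin\mathcal S$, then $v_j(V)=0$ for every $V\not\ni j$. If $u_j\ge u$, then $j\in\mathcal S$; take $V=\mathcal S\setminus\{j\}$.

Fix $(\mathbf x_V,t)$. Let $S^+$ and $S^-$ be the survival functions of $Y$ at the two values of $X_j$, labelled so that $S^+(Q)-S^-(Q)=2\Gamma\ge0$. The corresponding functions $H_i^\pm$ differ by at most $2D_j(V)$ up to $Q$.

Suppose $\Gamma>0$. Let $y_*=Q$ if $S^-(Q)\ge\Gamma$, and otherwise choose $y_*<Q$ with $S^-(y_*)=\Gamma$. Then $S^+(y_*)-S^-(y_*)\ge\Gamma$, and $H_2^\pm\ge g\Gamma$ up to $y_*$. Since $-\log S^\pm=\int dH_1^\pm/H_2^\pm$,

$$\Gamma\le\Big|\int_{-\infty}^{y_*}\Big(\frac1{H_2^+}-\frac1{H_2^-}\Big)dH_1^+\Big|+\Big|\int_{-\infty}^{y_*}\frac{d(H_1^+-H_1^-)}{H_2^-}\Big|\le\frac{2D_j(V)}{(g\Gamma)^2}+\frac{4D_j(V)}{g\Gamma}.$$

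The last term uses integration by parts and the monotonicity of $H_2^-$. Hence $D_j(V)\ge g^2\Gamma^3/6$.

Also $|\delta_j|\le\mathbb E(\Gamma\mid T)$, so $\mathbb E\Gamma^2\ge u/M$. Jensen's inequality gives $\|D_j(V)\|_2\ge g^2(u/M)^{3/2}/6$. By (9), $v_j(V)\ge3\nu$ for suitable $L,\nu$. A union bound in (8) over at most $(p+1)^k$ pairs $(j,V)$ proves (i).

**Part (ii).** We use a Wilcoxon-type score. Its sign property under conditionally independent censoring also underlies the partial rank estimator of [22].

Fix $V$ and $(\mathbf x_V,t)$, and put $R=\sum_{j\notin V}\beta_j(t)X_j$. The conditional distribution function of $Y$ has the form $F(y)=F_0(y-R)$, where $F_0$ depends only on $(\mathbf x_V,t)$. Let $d=F-F_0$. Then $Rd\le0$ and $|d|\le M|R|$. Define

$$\Psi(O)=\Delta I(\widetilde Y\le Q)\{1-F_0(\widetilde Y)\}-F_0(\widetilde Y\wedge Q).$$

Its mean given $(\mathbf X,T,Z)$ is $\Xi(Z\wedge Q)$, where

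$$\Xi(y)=\int_{-\infty}^y\{(1-F_0)\,dF-(1-F)\,dF_0\}=\{1-F_0(y)\}\,d(y)+2\int_{-\infty}^yd\,dF_0 .$$

If $d\ge0$, then $\Xi\ge d^2$. The first expression changes sign when $F$ and $F_0$ are exchanged, so $d\le0$ gives $\Xi\le-d^2$. By (A3),

$$-R\,\mathbb E(\Psi\mid\mathbf X,T)\ge g|R|\,d(Q)^2\ge g|d(Q)|^3/M .$$

On the other hand,

$$\Psi=\int I(\widetilde Y\le y\wedge Q,\Delta=1)\,dF_0(y)-\int_{-\infty}^QI(\widetilde Y>y)\,dF_0(y),$$

so $|\mathbb E(X_j\Psi\mid\mathbf X_V,T)|\le2D_j(V)$. Combining the two bounds and using $\sum_j\|\beta_j\|_\infty\le M$ gives

$$\frac gM\,\mathbb E|d(Q)|^3\le2M\max_{j\notin V}\|D_j(V)\|_2 .$$

Suppose some $j_0\notin V$ has $u_{j_0}\ge u$. Since $\delta_{j_0}=\mathbb E\{X_{j_0}d(Q)\mid T\}$, we get $\mathbb E\,d(Q)^2\ge u/M$. Jensen's inequality and (9) then give $\max_{j\notin V}v_j(V)\ge3\nu$, for constants $L,\nu$ that do not depend on $V$.

By (8), with probability tending to one all estimation errors with $|V|\le L/\nu$ are at most $\nu$. On this event, each added index has $v_j(V)\ge\nu$. Adding it increases $\mathbb E\|\mathbb E(\Phi\mid\mathbf X_V,\overline T)\|^2$ by exactly $v_j(V)$, and this quantity is at most $L$. So at most $L/\nu$ indices are added. By the preceding paragraph, the procedure cannot stop while an index with $u_j\ge u$ remains outside $V$. ∎
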